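# Auditing a Changing Baseline: The Exact Price of Safety for Piecewise i.i.d. Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study piecewise i.i.d. bandits in which the learner must, at every round, have earned a fraction $1-\alpha$ of what a baseline arm would have earned. The baseline may change and is observed only when pulled. We ask how often it must be pulled merely to check that it has not improved. If the constraint may fail with probability $\delta$ over $T$ rounds, this checking costs regret of order $\log(1/\delta)\log T$, unless the baseline is optimal or the best mean is at least $1-\alpha$. We find the exact leading constant for all reward laws on $[0,1]$, provided $\log(1/\delta)\gg\log\log T$. One algorithm, safe on every reward sequence, attains it on instances with separated global changepoints. The lower bound holds even for algorithms that know the instance. At $\delta=1/T$, safety against a single global changepoint already forces regret of order $\log^2T$.

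## 1 Introduction

A retailer replaces its hand-built recommender by a learning system, which must deliver at least 90% of the revenue that the old recommender would have produced. The new system soon finds something better and stops showing the old recommendations. If tastes later move in their favor, the guarantee can fail with no visible sign in the revenue. So the retailer has to show the old recommendations from time to time. We call such a trial an *audit*, and we ask how many audits the guarantee requires.

The model is that of Mukherjee (2022). There are arms $[K]^+=\{0,1,\dots,K\}$, and arm $0$ is the baseline. The rewards $X_i(s)\in[0,1]$ are independent, with laws that may change at unknown rounds. At round $s$ the learner pulls $I_s$ and sees only $X_{I_s}(s)$. For a risk parameter $\alpha\in(0,1)$, the constraint is

$$\sum_{s=1}^tX_{I_s}(s)\ \ge\ (1-\alpha)\sum_{s=1}^tX_0(s)\qquad\text{for all }t\le T.\tag{1}$$

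An algorithm is **$\delta$-safe** if (1) holds with probability at least $1-\delta$ in every environment, whatever the number and location of its changepoints.

For global changepoints, at which every mean moves, Mukherjee (2022) proposes Safe Global Restart (SGR). It returns to the baseline when its estimated budget is negative, and its stated regret bound is of order $\log(\log T/\delta)$ for fixed gaps. However, the right side of (1) contains rewards that the learner never sees. The budget at round $t$ is of order $t$, so an unnoticed improvement of the baseline can exhaust it in order $t$ further rounds. Such an improvement must therefore be ruled out afresh at each of about $\log T$ time scales. We make three contributions.

1) We introduce an information quantity $J(\nu,m)$ that measures the least detectable way for a baseline with law $\nu$ to raise its running average to $m$. We solve the variational problem that defines it.

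2) We give a $\delta$-safe algorithm, Audited Global Restart (AGR), and bound its regret in terms of $J$ (Theorems 1 and 2). For $\delta=1/T$, on a stationary instance with baseline law $\nu_0$, baseline mean $\mu_0$ and best mean $\mu^*$, the bound is
$$\left(\frac{\mu^*-\mu_0}{J\big(\nu_0,\ \mu^*/(1-\alpha)\big)}+o(1)\right)\log^2T .$$

3) We prove a lower bound with the same constant (Theorem 3). The order $\log^2T$ persists when safety is required against only one global changepoint (Theorem 4). Thus a regret bound of the order stated for SGR is incompatible with that requirement at $\delta=1/T$.

## 2 Related Works

Wu et al. (2016) introduced conservative bandits. They allow an unknown baseline in stationary environments, where the regret remains logarithmic. Their adversarial result assumes a constant baseline reward. Kazerouni et al. (2017), Garcelon et al. (2020) and Cheng (2026) extend and refine the stationary theory. Our budget update, which keeps the better of a carried bound and a refreshed one, resembles Cheng's. Hu et al. (2026) protect a baseline distribution in adversarial environments, but their constraint is on expected loss.

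Mukherjee and Maillard (2019) and Komiyama et al. (2024) show how global changes let an unconstrained learner dispense with forced exploration. Hiding a change in a rarely pulled arm is the lower bound technique of Garivier and Moulines (2011).

The closest precedent for the order $\log^2T$ comes from algorithms designed for both stochastic and adversarial rewards. Bubeck and Slivkins (2012) resample discarded arms at a rate proportional to $1/t$, and we borrow this schedule. Auer and Chiang (2016) show, by hiding changes at geometrically spaced times, that high-probability adversarial guarantees essentially force squared-logarithmic stochastic regret. Lee et al. (2021) extend these results to linear bandits. These works do not treat constraint (1) and do not identify a leading constant. To our knowledge, $J$ and the bounds that match in it are new.

Our confidence bound is a betting argument in the style of Waudby-Smith and Ramdas (2024) and Karampatziakis et al. (2021). The tilted laws in Lemma 1 are those of Honda and Takemura (2010).

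**Notations:** Put $L=\log(1/\delta)$ and $\ell=\log(T/\delta)$. An instance has changepoints $t_1<\dots<t_G$, with $t_0=1$ and $t_{G+1}=T+1$. On the segment $\rho_g=[t_g,t_{g+1}-1]$, arm $i$ has law $\nu_{i,g}$ and mean $\mu_{i,g}$. The changepoint $t_g$ is *global* if $\mu_{i,g}\ne\mu_{i,g-1}$ for all $i\in[K]^+$.

Let $\mu_g^*=\max_{i\in[K]^+}\mu_{i,g}$ and $\Delta^{opt}_{i,g}=\mu^*_g-\mu_{i,g}$. If $N_{i,g}$ counts the pulls of arm $i$ in $\rho_g$, the regret is $R_T=\sum_{i,g}\Delta^{opt}_{i,g}N_{i,g}$. The learner's total reward is $Y(t)=\sum_{s\le t}X_{I_s}(s)$. Its *budget* is $Z(t)=Y(t)-(1-\alpha)\sum_{s\le t}X_0(s)$. All laws are on $[0,1]$.

## 3 Auditing under Global Changepoints

For a law $\nu$ with mean $\mu<1$, let $\mathcal K(\nu,q)$ be the infimum of $\mathrm{KL}(\nu,Q)$ over laws $Q$ with mean at least $q$. Define

$$J(\nu,m)=\inf\left\{\int_0^1\mathcal K\big(\nu,\lambda(u)\big)\,\frac{du}u\ :\ \lambda:[0,1]\to[0,1]\text{ measurable},\ \int_0^1\lambda(u)\,du\ge m\right\}.\tag{2}$$

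Think of $\lambda(s/t)$ as the baseline mean at round $s$ in an environment that aims to break (1) at round $t$. The weight $du/u$ corresponds to auditing at rate $1/s$. Note that $J(\nu,m)=\infty$ for $m\ge1$.

To solve (2), for $y>0$ let $r(y)$ be the smallest $r\ge1$ with $\mathbb E_\nu[1/(r-X)]\le y$. Put

$$\lambda_\nu(y)=r(y)-\frac1y,\qquad \phi_{\nu,y}(x)=1+y\big(\lambda_\nu(y)-x\big),\qquad k_\nu(y)=\mathbb E_\nu\log\phi_{\nu,y}(X),$$

$$M_\nu(\theta)=\int_0^1\lambda_\nu(\theta u)\,du,\qquad \Gamma_\nu(\theta)=\int_0^1k_\nu(\theta u)\,\frac{du}u .$$

**Lemma 1.**

(a) There is a law $\nu_y$ with mean $\lambda_\nu(y)$ and $\mathrm{KL}(\nu,\nu_y)=k_\nu(y)\le y$. The functions $\lambda_\nu$ and $k_\nu$ are nondecreasing. The function $\Gamma_\nu$ is continuous and tends to $\infty$.

(b) For $\mu<m<1$ there is a unique $\theta>0$ with $M_\nu(\theta)=m$, and $M_\nu(\theta')>m$ for $\theta'>\theta$. Moreover $J(\nu,m)=\Gamma_\nu(\theta)\in(0,\theta]$.

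(c) Suppose that the distribution functions of $\hat\nu$ and $\nu$ differ by at most $2\epsilon$, where $0<\epsilon\le1/4$. Then for all $\theta>0$ and all $\hat m$,
$$J(\hat\nu,\hat m)\ge\Gamma_\nu(\theta)-\theta\big(M_\nu(\theta)-\hat m+4\sqrt\epsilon\big).$$

The least detectable threat is therefore the gradual rise $u\mapsto\lambda_\nu(\theta u)$. All proofs are in the appendix.

### 3.1 Audited Global Restart Algorithm

AGR takes a precision $\epsilon\in(0,1/4]$ and sets

$$n=\lceil8\ell/\epsilon^2\rceil,\qquad \tau_0=\lceil n/\epsilon^2\rceil,\qquad b_j=\lceil\epsilon\tau_j\rceil,\qquad\tau_{j+1}=\tau_j+b_j .$$

If $\tau_0\ge T$, it pulls only the baseline. Otherwise block $j$ consists of the rounds $(\tau_j,\tau_{j+1}]$, the last block being cut at $T$. Let $N$ be the number of blocks and put $L'=\log(2N/\delta)$.

The algorithm keeps a lower bound $\widehat Z_j$ on $Z(\tau_j)$. This determines the mode of block $j$, a probability $q_j$ of extra audits, and an upper estimate $V_j$ of the baseline's reward in the block. In the table, sums run over the block and $A'_s$ indicates an extra audit.

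| Mode | Condition | $q_j$ | $V_j$ |
|---|---|---|---|
| routine | $\widehat Z_j\ge3b_j$ | $0$ | $b_j$ |
| alert | $b_j\le\widehat Z_j<3b_j$ | $n/b_j$ | $\epsilon b_j+q_j^{-1}\sum_sA'_sX_0(s)$ |
| fallback | $\widehat Z_j<b_j$ | $1$ | $\sum_sX_0(s)$ |

Section 3.2 defines the audit intensity $c_s$ and an upper confidence bound $U(t)$ on $\sum_{s\le t}X_0(s)$.

**Algorithm 1: Audited Global Restart**

1. Pull the baseline in rounds $1,\dots,\tau_0$, and set $\widehat Z_0=Z(\tau_0)$.
2. For each block $j=0,\dots,N-1$:
   - In each round $s$, draw independent $W_s,W'_s$ uniformly from $[0,1)$. Set $A_s=\mathbf 1\{W_s<c_s/s\}$ (a scheduled audit) and $A'_s=\mathbf 1\{W'_s<q_j\}$ (an extra audit).
   - If $A_s=1$ or $A'_s=1$, pull the baseline. Otherwise give the round to Algorithm 2.
   - At the end of the block, set
$$\widehat Z_{j+1}=\max\Big\{\widehat Z_j+Y(\tau_{j+1})-Y(\tau_j)-(1-\alpha)V_j,\ \ Y(\tau_{j+1})-(1-\alpha)U(\tau_{j+1})\Big\}.$$

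### 3.2 Changepoint Detection and Tuning

Algorithm 2 sees only the rounds given to it.

**Algorithm 2: Explore, commit and restart**

1. Pull each arm $n$ times. Let $a$ be an arm with the largest empirical mean $v$. Let $F$ be the empirical distribution function of the $n$ baseline rewards.
2. Let $\hat\nu$ be the law with distribution function $\max\{F(x)-\epsilon,0\}$ for $x<1$. Put $\hat m=\min\{1,v/(1-\alpha)\}-\sqrt\epsilon$. Discard the previous tuning. If the mean of $\hat\nu$ is below $\hat m$, adopt the *tuning* $(\hat\nu,\theta,c)$ given by
$$M_{\hat\nu}(\theta)=\hat m,\qquad c=L'\min\Big\{\frac1\epsilon,\ \max\Big\{\epsilon,\ \frac1{J(\hat\nu,\hat m)}\Big\}\Big\}.$$
3. Pull $a$ in batches of $n$. When a batch mean differs from $v$ by more than $2\epsilon$, go to line 1.

The intensity $c_s$ is the $c$ of the tuning in force at the start of round $s$, or $0$ if there is none. Since $c\le2\ell/\epsilon\le\tau_0$, we have $c_s/s\le1$.

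If a single tuning was in force throughout the window $(\epsilon t,t]$, write $\lambda_s=\lambda_{\hat\nu}(\theta s/t)$ and $\phi_s=\phi_{\hat\nu,\theta s/t}$, and set

$$U(t)=\epsilon t+\sum_{\epsilon t<s\le t}\lambda_s+\frac t{c\theta}\Big(L'-\sum_{\epsilon t<s\le t}A_s\log\phi_s(X_0(s))\Big).\tag{3}$$

Otherwise set $U(t)=\infty$.

The law $\hat\nu$ has mass at least $\epsilon$ at $1$, and $\mathbb E_{\hat\nu}[1/\phi_s]\le1$. Hence $\phi_s\ge\phi_s(1)\ge\epsilon$. As $|\phi_s-1|\le\theta s/t$, it follows that

$$|\log\phi_s|\le\frac{\theta s}{\epsilon t}\quad\text{on }[0,1].\tag{4}$$

The last sum in (3) is a log-likelihood ratio against one particular gradual rise. It nevertheless protects against every reward sequence. The audit probability $c/s$ times the slope $\theta s/t$ of $\phi_s$ is constant in $s$, so every baseline reward in the window carries the same weight in the test.

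### 3.3 Safety and Regret Analysis for AGR

**Theorem 1 (Safety).** Let $T\ge2$, $\delta\in(0,1)$ and $\epsilon\in(0,1/4]$. For every fixed table of rewards in $[0,1]$, AGR satisfies (1) with probability at least $1-\delta$. In particular it is $\delta$-safe.

The regret bound is asymptotic, in the following regime.

**Assumption 1.** The parameters $\alpha,K,G$ and the laws $\nu_{i,g}$ are fixed, every changepoint is global, and $0<\mu_{0,g}<1$. As $T\to\infty$, the changepoints and $\delta$ may vary, subject to
$$L/\log\log T\to\infty\qquad\text{and}\qquad t_{g+1}-t_g\ge\ell\log^2T\quad\text{for all }g.$$

With $1/\infty=0$, define

$$J_g=J\Big(\nu_{0,g},\frac{\mu^*_g}{1-\alpha}\Big),\qquad w_g=\log\frac{t_{g+1}}{\max\{t_g,L\}},\qquad H_T=L\sum_{g=0}^G\frac{\Delta^{opt}_{0,g}}{J_g}\,w_g .$$

**Theorem 2 (Regret).** Under Assumption 1, AGR with $\epsilon=\min\big\{1/4,\ (\log\log T/\min\{L,\log T\})^{1/6}\big\}$ satisfies
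$$\mathbb E[R_T]\le H_T+o(L\log T).$$

The algorithm is told nothing about the laws or the changepoints. Each segment contributes to $H_T$ in proportion to its length on a logarithmic time axis. The number of arms, the changepoint gaps and the gaps of the other suboptimal arms do not enter $H_T$.

## 4 Lower Bounds

**Theorem 3 (Lower Bound).** Consider any piecewise i.i.d. instance and a segment with $\mu_{0,g}<\mu^*_g<1-\alpha$. For every $J'>J_g$ there is a constant $C$, depending only on $J',\alpha,\nu_{0,g},\mu_g^*$, such that for all $T$ and all $\delta\in(0,1/6)$, every $\delta$-safe algorithm satisfies

$$\mathbb E[N_{0,g}]\ \ge\ \frac{w_g-C}{J'}\,\log\frac1{6\delta}.\tag{5}$$

Consequently, under Assumption 1, every $\delta$-safe algorithm has $\mathbb E[R_T]\ge H_T-o(L\log T)$.

Unlike the bound of Lai and Robbins (1985), this requires no assumption about regret on other instances.

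**Corollary 1.** Under Assumption 1, the least expected regret of a $\delta$-safe algorithm is $H_T+o(L\log T)$. If $\delta=1/T$ and $t_1\ge T^{1-o(1)}$, it is
$$\big(\Delta^{opt}_{0,0}/J_0+o(1)\big)\log^2T .$$

The gradual rise uses many changepoints. A single jump gives the same order with a different constant. For $\mu<m<1$ put

$$J^{step}(\nu,m)=\inf_{m<q<1}\mathcal K(\nu,q)\,\log\frac{q-\mu}{q-m}<\infty .$$

**Theorem 4 (One global changepoint).** Suppose that the algorithm is only required to be $\delta$-safe in environments with at most one changepoint, that changepoint being global. On a stationary instance with $\mu_0<\mu^*<1-\alpha$, inequality (5) still holds for every $J'>J^{step}(\nu_0,\mu^*/(1-\alpha))$.

In particular, an algorithm with regret at most $A\log T$ on this instance violates (1) with probability at least $\frac16\exp\big(-AJ^{step}/(\mu^*-\mu_0)\big)-o(1)$ in some such environment.

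The proof uses changes that are small on the arms other than the baseline. The separation assumption of Mukherjee (2022) does not exclude them (Remark 1). The proof does not apply if the learner is promised that every arm moves by a known fixed amount.

## 5 Examples

We consider stationary instances and write $m=\mu^*/(1-\alpha)$.

**Constant baseline.** Suppose that the baseline always pays $\mu_0$. Then $\lambda_\nu(y)=\max\{\mu_0,1-1/y\}$ and $k_\nu(y)=\max\{0,\log(y(1-\mu_0))\}$. For $m<1$, Lemma 1(b) gives
$$J=a^2/2,\qquad\text{where }a>0\text{ solves }(1+a)e^{-a}=\frac{1-m}{1-\mu_0}.$$
With $\mu_0=0.35$, $\mu^*=0.5$, $\alpha=0.1$ and $\delta=1/T$, the optimal regret is asymptotically about $0.23\log^2T$.

**Bernoulli baseline.** Here $\lambda_\nu(y)$ solves $\lambda-\mu_0=y\lambda(1-\lambda)$, and every $\nu_y$ is Bernoulli. So on Bernoulli instances, Theorem 3 holds even if safety is required only in Bernoulli environments.

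**The threshold.** If $\mu^*\ge1-\alpha$, the leading term vanishes. The local changepoint experiment of Mukherjee (2022) has $\alpha=0.7$ and $\mu_0=0.35$, so it lies on this side of the threshold.

**Certain safety.** If (1) must hold with probability one and $\mu_0<\mu^*<1-\alpha$, then (5) with $L=e^{-C-1}T$ shows that the regret is linear in $T$.

## 6 Conclusion and Future Works

When the baseline can change unseen and $\mu_0<\mu^*<1-\alpha$, auditing it is the dominant cost of safety. We determined this cost, including its leading constant, for separated global changepoints. AGR is tuned for the limit and its error terms decay slowly, so we make no claim about short horizons. Two questions remain open here: the exact cost when $\log(1/\delta)=O(\log\log T)$, and whether the constant in Theorem 4 is attained when at most one changepoint is promised.

## References

- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
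- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
- Q. Cheng. Reserve-aware contrast certificates for conservative bandits with uncertain baselines. arXiv:2609.39106, 2026.
- E. Garcelon, M. Ghavamzadeh, A. Lazaric and M. Pirotta. Improved algorithms for conservative exploration in bandits. AAAI, 2020.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.
- T. Hu, L. Cai and E.-V. Vlatakis-Gkaragkounis. Three worlds for the price of a logarithm: baseline-protected best-of-both-worlds combinatorial semi-bandits. arXiv:2610.36245, 2026.
- N. Karampatziakis, P. Mineiro and A. Ramdas. Off-policy confidence sequences. ICML, 2021.
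- A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori and B. Van Roy. Conservative contextual linear bandits. NeurIPS, 2017.
- J. Komiyama, E. Fouché and J. Honda. Finite-time analysis of globally nonstationary multi-armed bandits. JMLR, 2024.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang and X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.
- S. Mukherjee. Safety aware changepoint detection for piecewise i.i.d. bandits. UAI, 2022. arXiv:2205.13689.
- S. Mukherjee and O.-A. Maillard. Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits. arXiv:1905.13159, 2019.
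- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. JRSS B, 2024.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. ICML, 2016.

## A Appendix

### A.1 Probability Tools

We use four standard facts (Boucheron et al., 2013; Massart, 1990; Lattimore and Szepesvári, 2020).

**Azuma–Hoeffding.** A sum of $k$ adapted $[0,1]$-valued variables exceeds the sum of their conditional means by $x$ with probability at most $e^{-2x^2/k}$. The same bound holds for the lower tail.

**Bernstein.** A sum of independent centered variables, bounded in absolute value by $B$ and with total variance at most $V$, exceeds $x$ with probability at most $\exp\big(-x^2/(2V+2Bx/3)\big)$.

**Dvoretzky–Kiefer–Wolfowitz (DKW).** The empirical distribution function of $n$ i.i.d. samples is uniformly within $\epsilon$ of the true one, except with probability $2e^{-2n\epsilon^2}$.

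**Change of measure.** Let $\mathbb P,\mathbb P'$ be the laws of the observations up to round $t$ in two environments with reward laws $\nu_i(s),\nu_i'(s)$. Every event $E$ satisfies $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$, and by the chain rule
$$\mathrm{KL}(\mathbb P,\mathbb P')=\sum_{s\le t}\sum_i\mathbb P(I_s=i)\,\mathrm{KL}(\nu_i(s),\nu_i'(s)).$$

### A.2 Proof of Safety (Theorem 1)

Fix the reward table and write $x_s=X_0(s)$.

**Step 1 (Alert blocks):** Condition on the past at the start of a complete alert block. The variables $(A'_s/q_j-1)x_s$ are independent and centered. Their absolute values and variances are at most $1/q_j$. Since $q_jb_j=n$, Bernstein's inequality gives

$$\sum_sx_s\ \le\ V_j\ \le\ \sum_sx_s+2\epsilon b_j\tag{6}$$

except with probability $2e^{-3\epsilon^2n/8}\le2\delta^3/T^3$. The total failure probability over all blocks is at most $2\delta^3/T^2\le\delta/2$. In the other two modes the left inequality of (6) always holds.

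**Step 2 (The bound $U$):** Fix $t=\tau_j$ and condition on the past before the window $(\epsilon t,t]$. Suppose that a tuning is in force, and put $\eta=c\theta/t$. While it stays in force,

$$\mathbb E\big[\phi_s(x_s)^{A_s}\mid\text{past}\big]=1+\frac cs\cdot\frac{\theta s}t(\lambda_s-x_s)\le e^{\eta(\lambda_s-x_s)}.$$

So the running product of the factors $\phi_s(x_s)^{A_s}e^{\eta(x_s-\lambda_s)}$, stopped when the tuning is discarded, is a nonnegative supermartingale starting at $1$. By Markov's inequality its final value is at most $e^{L'}$, except with probability $\delta/(2N)$.

If the tuning lasts through the window, take logarithms and use $\sum_{s\le\epsilon t}x_s\le\epsilon t$ to get $\sum_{s\le t}x_s\le U(t)$. In every other case $U(t)=\infty$. The total failure probability over all $j$ is at most $\delta/2$.

**Step 3 (The constraint):** Outside these failures, induction gives $\widehat Z_j\le Z(\tau_j)$ for every block $j$. The budget does not decrease during the first $\tau_0$ rounds or during a fallback block. Any other block starts with $Z(\tau_j)\ge b_j$ and loses at most $1$ in each of its at most $b_j$ rounds. Hence $Z(t)\ge0$ throughout. ∎

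### A.3 Proof of the Regret Bound (Theorem 2)

Throughout, $T$ is large and implied constants may depend on $\alpha,K,G$ and the laws. The choice of $\epsilon$ gives

$$\epsilon\to0,\qquad\frac1\epsilon\le(\log T)^{1/6},\qquad\epsilon^6L\ge\log\log T,\qquad\ell\log\log T\le2\epsilon^6L\log T.\tag{7}$$

Also $N=O(\epsilon^{-1}\log T)$, so $L'=(1+o(1))L$. Put

$$S_0=Nn+\epsilon^{-1}L'\log T,\qquad S=\tau_0+2S_0+(K+3)n .$$

Then $S=O(n\epsilon^{-1}\log T)=O(\ell\log^{3/2}T)$, so every segment is longer than $S$.

**Step 1 (Good event):** Let $\xi$ be the event that the following hold.

1. Any $n$ consecutive rewards that Algorithm 2 draws from one arm within one segment have empirical distribution function within $\epsilon$ of the true one. Their average is then within $\epsilon$ of the true mean.
2. On every interval of $k\ge n$ rounds, the sums of $X_{I_s}(s)$ and of $X_0(s)$ are within $\epsilon k$ of the corresponding sums of means.
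3. Inequality (6) holds in every complete alert block.
4. The scheduled audits and the extra audits of alert blocks number at most $2S_0$ in total.

The decision to pull an arm is independent of that round's rewards. So the successive draws in item 1 form an initial part of an i.i.d. sequence, and DKW applies. Item 2 follows from Azuma–Hoeffding, and item 3 was treated in A.2. The count in item 4 is at most the sum of the independent indicators $\mathbf 1\{W_s<L'/(\epsilon s)\}$ and $\mathbf 1\{W'_s<n/b_j\}$. That sum has mean at most $S_0$, so by Bernstein it exceeds $2S_0$ with probability at most $e^{-3S_0/8}\le T^{-3}$. A union bound gives $\mathbb P(\xi^c)=O(T^{-2})$.

**Step 2 (Detecting changepoints):** Work on $\xi$, and consider only rounds before the first fallback block. At most $\tau_0+2S_0$ of these rounds are withheld from Algorithm 2. It therefore receives $(K+3)n$ rounds within the first $S$ rounds of each segment.

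Suppose that it enters $\rho_g$ committed to an arm $a$ with $|v-\mu_{a,g-1}|\le\epsilon$. The changepoint is global, so $|\mu_{a,g}-\mu_{a,g-1}|>4\epsilon$. A restart occurs at the latest after the first batch lying wholly in $\rho_g$, hence within $2n$ of its rounds.

The ensuing exploration takes $(K+1)n$ rounds and lies in $\rho_g$. It selects an optimal arm, because every positive gap exceeds $2\epsilon$, and it gives $|v-\mu^*_g|\le\epsilon$. No later batch inside $\rho_g$ causes a restart. The same holds for the initial exploration in $\rho_0$. By induction on $g$:

- Algorithm 2 makes at most $(G+1)(K+3)n=O(n)$ suboptimal pulls.
- From round $t_g+S$ to the end of $\rho_g$, it pulls an optimal arm and keeps the outcome of line 2 computed from the data of $\rho_g$.

**Step 3 (No fallback occurs):** We show by induction that $\widehat Z_j\ge b_j$ on $\xi$. First, $\widehat Z_0\ge\alpha(\mu_{0,0}-\epsilon)\tau_0\ge b_0$. Assume the claim up to $j$. Since $\epsilon b_j\ge n$, we have $b_{j+1}\le b_j+\lceil\epsilon b_j\rceil\le(1+2\epsilon)b_j$.

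After a routine block, $\widehat Z_{j+1}\ge2b_j\ge b_{j+1}$.

For an alert block, put $\kappa=\alpha\min_g\mu_{0,g}>0$. A pull of the baseline or of an optimal arm adds at least $\kappa$ to the budget in mean. By Step 2 there are only $O(n)=O(\epsilon b_j)$ other pulls. Items 2 and 3 then give
$$\widehat Z_{j+1}\ge b_j+(\kappa-O(\epsilon))b_j\ge b_{j+1}.$$
So on $\xi$, Step 2 applies up to round $T$.

**Step 4 (The tuning):** On $\xi$, the law $\hat\nu$ computed in $\rho_g$ stochastically dominates $\nu_{0,g}$, and their distribution functions differ by at most $2\epsilon$. Moreover $\hat m$ is within $O(\sqrt\epsilon)$ of $\min\{1,\mu^*_g/(1-\alpha)\}$, which exceeds $\mu_{0,g}$. So a tuning is adopted.

Write $\hat J=J(\hat\nu,\hat m)$ and apply Lemma 1(c) with $\nu=\nu_{0,g}$. If $\mu^*_g<1-\alpha$, take the $\theta$ of Lemma 1(b) for $m=\mu^*_g/(1-\alpha)$; this gives $\hat J\ge J_g-o(1)$. Otherwise take $\theta$ arbitrarily large and use $M_\nu\le1$; this gives $\hat J\to\infty$. In both cases the cap $1/\epsilon$ is inactive, and

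$$c=L'\max\{\epsilon,1/\hat J\}\le\big(1/J_g+o(1)\big)L .\tag{8}$$

**Step 5 (Alerts are rare):** Call $t=\tau_j\in\rho_g$ *settled* if $\epsilon t\ge t_g+S$. The unsettled $\tau_j$ in $\rho_g$ lie between $\max\{t_g,\tau_0\}$ and $(t_g+S)/\epsilon$. The ratio of these endpoints is $O(\log T)$. Hence there are $O(\epsilon^{-1}\log\log T)$ unsettled $\tau_j$ in all.

Fix a settled $t=\tau_j$. Condition on the past before the window $(\epsilon t,t]$, and suppose that the tuning then in force has the properties in Step 4. With this tuning held fixed, define for $s$ in the window
$$D_s=\frac{\mathbf 1\{W_s<c/s\}\,\log\phi_s(X_0(s))}{c\theta}.$$
These variables are conditionally independent. Since $\log\phi_s$ is decreasing, stochastic dominance gives $\mathbb E\log\phi_s(X_0(s))\ge k_{\hat\nu}(\theta s/t)$.

The function $k_{\hat\nu}$ is nondecreasing, and $s\ge1/\epsilon$ in the window. Therefore

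$$\sum_s\mathbb ED_s\ \ge\ \frac1\theta\sum_s\frac{k_{\hat\nu}(\theta s/t)}s\ \ge\ \frac{1-\epsilon}\theta\int_\epsilon^1k_{\hat\nu}(\theta u)\frac{du}u\ \ge\ \frac{\hat J}\theta-2\epsilon .$$

The last inequality uses $k_{\hat\nu}(\theta u)\le\theta u$ and $\hat J=\Gamma_{\hat\nu}(\theta)\le\theta$.

By (4), $|D_s|\le1/(c\epsilon)$ and
$$\sum_s\mathbb ED_s^2\le\sum_s\frac cs\Big(\frac s{c\epsilon t}\Big)^2\le\frac1{c\epsilon^2}.$$
By Bernstein's inequality, (7) and (8), we have $\sum_sD_s\ge\hat J/\theta-3\epsilon$ except with probability
$$e^{-c\epsilon^4/4}\le(\log T)^{-1/(4\epsilon)}\le1/N.$$

Suppose that this lower bound and $\xi$ both hold. Then the tuning does last through the window. Monotonicity of $\lambda_{\hat\nu}$ gives $\sum_s\lambda_s\le t\hat m+1$, and (8) gives $L'/c\le\hat J$. Substituting in (3),
$$U(t)\le t(\hat m+5\epsilon).$$

All but at most $S\le\epsilon t$ pulls in the window are optimal, so item 2 gives $Y(t)\ge t(\mu^*_g-3\epsilon)$. Also $(1-\alpha)\hat m\le\mu^*_g+\epsilon-(1-\alpha)\sqrt\epsilon$. Hence
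$$\widehat Z_j\ge Y(t)-(1-\alpha)U(t)\ge t\big((1-\alpha)\sqrt\epsilon-9\epsilon\big)\ge3b_j ,$$
and block $j$ is routine.

The expected number of alert blocks is thus at most $O(\epsilon^{-1}\log\log T)+1+N\,\mathbb P(\xi^c)$. Each has at most $n$ extra audits in conditional expectation. By (7), their total expected cost is $O(\epsilon^3L\log T)$.

**Step 6 (Combining everything):** The event $\xi^c$ contributes $o(1)$ to the regret. On $\xi$, the first $\tau_0$ rounds and Algorithm 2 contribute $O(\ell/\epsilon^4)=O(\epsilon^2L\log T)$.

The scheduled audits contribute at most
$$\sum_g\Delta^{opt}_{0,g}\,\mathbb E\sum_{s\in\rho_g}\frac{c_s}s .$$
For $g\ge1$, the first $S$ rounds of $\rho_g$ add at most $L'S/(\epsilon t_g)\le L'/\epsilon=o(L\log T)$ to the inner sum. On $\xi$, every other round of $\rho_g$ with $c_s>0$ satisfies (8) and $s>\max\{t_g,\tau_0\}\ge\max\{t_g,L\}$. These rounds add at most $(1/J_g+o(1))Lw_g$. Since $\sum_gw_g\le\log(T+1)$, the theorem follows. ∎

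### A.4 Support Lemma (Proof of Lemma 1)

We drop the subscript $\nu$.

**Step 1 (Tilted laws):** The function $r\mapsto\mathbb E_\nu[1/(r-X)]$ is decreasing, continuous on $(1,\infty)$, right-continuous at $1$, and tends to $0$. So $r(y)$ exists, and equality holds in its definition whenever $r(y)>1$.

Note that $\phi_y(x)=y(r(y)-x)$. Let $\nu_y$ be the measure with density $1/\phi_y$ with respect to $\nu$, completed to a law by an atom at $1$. This atom is needed only if $r(y)=1$, in which case $\phi_y(1)=0$ and $\nu(\{1\})=0$. Hence $\mathbb E_{\nu_y}\phi_y=1$, which says that $\nu_y$ has mean $\lambda(y)$. Also $\mathrm{KL}(\nu,\nu_y)=k(y)$.

**Step 2 (A supporting line):** For laws $P,Q$ and a bounded $f\ge0$, the inequality $\log x\le x-1$ gives
$$\mathrm{KL}(P,Q)\ge\mathbb E_P\log f+1-\mathbb E_Qf.\tag{9}$$
Taking $P=\nu$ and $f=\phi_y$, every $Q$ with mean $q$ satisfies
$$\mathrm{KL}(\nu,Q)\ge k(y)+y\big(q-\lambda(y)\big).\tag{10}$$

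With $Q=\nu$ this gives $k(y)\le y(\lambda(y)-\mu)\le y$. Now apply (10) with $Q=\nu_{y'}$, and again with $y$ and $y'$ exchanged. Adding the two gives $(y'-y)(\lambda(y')-\lambda(y))\ge0$. So $\lambda$ is nondecreasing, and by (10) so is $k$.

As $y\to0$, we have $k(y)\to0$, so $\lambda(y)\to\mu$ by Pinsker's inequality. As $y\to\infty$, we have $\lambda(y)\ge1-1/y\to1$. Finally, $k(y)>0$ whenever $\lambda(y)>\mu$. Therefore $\Gamma(\theta)=\int_0^\theta k(y)\,dy/y$ is finite, continuous and tends to $\infty$. This proves (a).

**Step 3 (The minimizer):** The function $M(\theta)=\theta^{-1}\int_0^\theta\lambda(y)\,dy$ is continuous, with limits $\mu$ and $1$. So $M(\theta)=m$ has a solution. Since $\lambda(0+)=\mu<m$, any solution has $\lambda(\theta)>m$. Thus $M>m$ to its right, and the solution is unique.

Let $q(u)$ be feasible in (2). By (10),
$$\frac{\mathcal K(\nu,q(u))}u\ge\frac{k(\theta u)}u+\theta\big(q(u)-\lambda(\theta u)\big).$$
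Integrating gives $J(\nu,m)\ge\Gamma(\theta)$, and $q(u)=\lambda(\theta u)$ attains this value. We have $\Gamma(\theta)\le\theta$ because $k(y)\le y$. We have $\Gamma(\theta)>0$ because $\lambda>\mu$ on a subinterval of $(0,\theta)$. This proves (b).

**Step 4 (Stability):** Put $\zeta=2\sqrt\epsilon\le1$ and $f=\phi_y+\zeta y$. On $[0,1]$, the derivative of $\log f$ is at most $1/(r(y)-1+\zeta)\le2y/\zeta$ in absolute value. For $y\le1/2$ this follows from $r(y)\ge1/y$, and for $y>1/2$ from $r(y)\ge1$.

Integration by parts gives $\mathbb E_{\hat\nu}\log f\ge k(y)-4\epsilon y/\zeta$. Then (9) with $P=\hat\nu$ yields
$$\mathcal K(\hat\nu,q)\ge k(y)+y\big(q-\lambda(y)-4\sqrt\epsilon\big).$$
Set $y=\theta u$, divide by $u$ and integrate as in Step 3. This proves (c). ∎

### A.5 Proof of the Lower Bounds (Theorems 3 and 4)

Write $\nu=\nu_{0,g}$, $\mu^*=\mu_g^*$ and $m=\mu^*/(1-\alpha)$. Let $(Q_u)_{0<u\le1}$ be laws whose means $q(u)$ and divergences $d(u)=\mathrm{KL}(\nu,Q_u)$ are nondecreasing in $u$. Assume that
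$$\bar q=\int_0^1q(u)\,du>m,\qquad \Gamma=\int_0^1d(u)\,\frac{du}u<\infty .$$
Put $\zeta=((1-\alpha)\bar q-\mu^*)/5>0$.

**Step 1 (One time scale):** Fix a real number $t$ with $\zeta^{-2}\max\{t_g,L\}\le t<t_{g+1}$. Form an alternative environment in which the baseline has law $Q_{s/t}$ at each round $t_g\le s\le t$, and law $Q_1$ afterwards. Let $E$ be the observable event
$$Y(\lfloor t\rfloor)\le t(\mu^*+2\zeta).$$

In the original instance, the conditional means of the learner's rewards up to $t$ sum to at most $t_g+t\mu^*\le t(\mu^*+\zeta)$, whatever the learner does. By Azuma–Hoeffding, $\mathbb P(E^c)\le e^{-2\zeta^2t}\le\delta$.

In the alternative, monotonicity of $q$ shows that the baseline means up to $t$ sum to at least $t\bar q-t_g\ge t(\bar q-\zeta)$. So, except with probability $\delta$,
$$(1-\alpha)\sum_{s\le t}X_0(s)\ge(1-\alpha)t(\bar q-2\zeta)\ge t(\mu^*+3\zeta).$$
Together with $E$, this violates (1). Safety in the alternative therefore gives $\mathbb P'(E)\le2\delta$.

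Write $p_s=\mathbb P(I_s=0)$. The change of measure inequality yields
$$\sum_{t_g\le s\le t}p_s\,d(s/t)\ \ge\ \log\frac1{6\delta}.\tag{11}$$

**Step 2 (All time scales):** Integrate (11) against $dt/t$ over the range of $t$ in Step 1. For every $s$, the substitution $u=s/t$ gives $\int_s^\infty d(s/t)\,dt/t=\Gamma$. Hence
$$\Gamma\,\mathbb E[N_{0,g}]\ \ge\ \big(w_g-2\log(1/\zeta)\big)\log\frac1{6\delta}.\tag{12}$$
If the range is empty, the right side is nonpositive and (12) is trivial.

**Step 3 (Theorem 3):** Let $\theta$ solve $M_\nu(\theta)=m$. By Lemma 1 there is $\theta'>\theta$ with $M_\nu(\theta')>m$ and $\Gamma_\nu(\theta')\le J'$. Taking $Q_u=\nu_{\theta'u}$ in (12) proves (5).

Segments with $\Delta^{opt}_{0,g}=0$ or $\mu^*_g\ge1-\alpha$ contribute nothing to $H_T$. For the others, multiply (5) by $\Delta^{opt}_{0,g}$ and sum. The constants $C$ and $\log6$ cost $O(L+\log T)=o(L\log T)$. Letting each $J'$ decrease to $J_g$ gives $\mathbb E[R_T]\ge H_T-o(L\log T)$.

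**Step 4 (Theorem 4):** Since $J'>J^{step}(\nu,m)$, there are a law $Q$ with mean $q>m$ and a number $0<u_0<(q-m)/(q-\mu_0)$ such that $\mathrm{KL}(\nu,Q)\log(1/u_0)\le J'$. Take $Q_u=\nu$ for $u<u_0$ and $Q_u=Q$ otherwise. Then $\bar q>m$ and $\Gamma\le J'$. Each alternative in Step 1 has at most one changepoint, at which only the baseline moves.

To make that changepoint global, mix the post-change law of every other arm, with weight $\iota$, with a point mass away from its mean. This moves the law of the reward table by at most $KT\iota$ in total variation. Letting $\iota\to0$ shows that the algorithm is also $\delta$-safe in the unperturbed alternative. So (12) applies and gives (5). ∎

**Remark 1.** The separation assumption of Mukherjee (2022) asks for segments longer than an instance-dependent constant times $B(T,\delta)$ divided by the square of the smallest changepoint gap, where $B(T,\delta)=16\log(4\log_2(T/\delta))$. Take $\delta=1/T$ and Bernoulli arms with means in $(0,1)$. In Step 4, shift every other mean by $(\log T)^{1/4}/\sqrt t$ at the changepoint. Both segments have length $\Omega(t)$, while the assumption asks only for $o(t)$. The divergence in Step 1 grows by $O(\sqrt{\log T})=o(L)$. So the $\log^2T$ lower bound, with the same leading constant as in Theorem 4, holds even if safety is required only under that assumption.
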